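# AN EXPONENTIAL GAP BETWEEN SCALAR AND VECTOR LABELS IN SIMPLICIAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Garcia and Gould showed that a scalar labeling can track the homotopy path of the vector labeling, and left their relative efficiency open. We prove that their algorithm can be exponentially slower. On an open set of maps of $R^n$, with condition number bounded independently of $n$, it needs $\Omega(2^{n/2}/\varepsilon)$ pivots on every triangulation of a cubical grid of sufficiently small size $\varepsilon$. Vector labels on Freudenthal's triangulation, refined also in the homotopy parameter, need at most $3n/\varepsilon$. An exponential gap, now against the one-layer sandwich method, also occurs for affine maps within any fixed distance of the identity in operator norm. For such maps it is PPAD-complete to find a completely labeled simplex under the classical scalar rules. Finally, for every rule that depends only on the function value, has polynomial accuracy and has nonzero degree, some such map has $n^{n/2-o(n)}$ completely labeled Freudenthal simplices.

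## 1. INTRODUCTION

Simplicial methods for a system $f(x)=0$, $f:R^n\to R^n$, are of two kinds. In those going back to Scarf [19] and Kuhn [13], each vertex carries an integer, and the algorithm drops the vertex whose label has been duplicated. In those developed by Eaves [5] and Merrill [14], each vertex carries a vector, and the vertex to be dropped is found by a linear programming pivot. The vector methods approximate the path

$$H(x,t)=tf(x)+(1-t)x=0,\qquad 0\le t\le 1 .$$

Garcia and Gould [6] found a scalar labeling whose path tends to this same curve as the grid is refined. Since a scalar pivot requires no linear algebra, they expected a saving. In their subsequent paper [7] they recorded the relative efficiency of the two methods as unresolved. A vector pivot costs only $O(n^2)$ more arithmetic operations than a scalar one, so the question is how much longer the scalar path can be.

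Our main result is that it can be exponentially longer, on problems that are easy for vector labels. Theorem 1 shows this for an open set of maps, for all sufficiently fine cubical grids, and for every triangulation of those grids. We then examine three possible remedies.

(a) *Precondition the map.* An exponential gap remains for affine maps whose Jacobian is within any fixed $\delta>0$ of the identity (Theorem 2).

(b) *Search for the labeled simplex in another way.* For affine maps of this kind, Freudenthal's triangulation, and any polynomial-time rule of Sperner type, the search problem is PPAD-complete (Theorem 3). The corresponding vector problem is solved by Gaussian elimination.

(c) *Find a better rule.* Take any rule that depends only on $f(x)$, has nonzero degree, and has accuracy polynomial in $n$. Then some affine map of this kind has $n^{n/2-o(n)}$ completely labeled Freudenthal simplices, where the vector labeling has one (Theorem 4). This last result counts simplices and not pivots.

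The black-box bounds of Hirsch, Papadimitriou and Vavasis [9] and the PSPACE-hardness results of Goldberg, Papadimitriou and Savani [8] use complicated nonlinear maps, and do not distinguish the two labelings. Todd [20] showed that vector algorithms can themselves take exponentially many steps on linear equations, while Saigal [18] gave a polynomial bound for one such algorithm on well-conditioned symmetric positive definite systems. We know of no earlier proof that scalar labels can be superpolynomially slower than vector labels on the same homotopy.

Sperner's problem is PPAD-complete when the labels are given by a circuit (Papadimitriou [17], Chen and Deng [2]). Király and Pap [11] and Meunier and Sarrabezolles [15] gave versions without circuits, in which a polytope or triangulation carries the difficulty. In Theorem 3 the triangulation is the standard one and the input is an affine contraction.

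The mechanism behind Theorems 1–3 is that scalar labels force certain coordinates to be rounded. Rounding is nonlinear, so a linear system can act as a network of switches. The nested traversals that we build from these switches are in the tradition of Klee and Minty [12]. Exponentially long paths among the solutions of integer linear inequalities appear in Kimura and Suzuki [10].

## 2. THE ALGORITHMS AND THE LABELINGS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. The distance between two $C^1$ maps is $\sup|f-f^0|+\sup\|Df-Df^0\|$.

A *grid triangulation* of size $\varepsilon$ has its vertices in $\varepsilon Z^n$ and each simplex inside a cube of the grid. We often use grid units $z=x/\varepsilon$. Freudenthal's triangulation $K$ is the one cut out by the hyperplanes $z_i\in Z$ and $z_i-z_j\in Z$. A cube is identified with its vertex set, and $a$ denotes its least vertex, so that $z_i\in\{a_i,a_i+1\}$ on the cube.

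The *vector algorithm with $T$ layers* triangulates $R^n\times[0,1]$ by $K$ in the coordinates $(x/\varepsilon,Tt)$. It follows the zeros of the piecewise linear interpolant $\bar H$ of $H$ from $t=0$ to $t=1$. The usual resolution of degeneracy amounts to following $\bar H=w$ for an arbitrarily small generic $w$. Let $V_T(f,\varepsilon)$ be the number of simplices traversed. The case $T=1$ is Merrill's sandwich method.

The *scalar algorithm* of [6] labels a point with no zero coordinate by

$$\ell(x)=\begin{cases}n+1&\text{if }x_if_i(x)\ge0\text{ for all }i,\\ \text{the least } i \text{ minimizing } f_i(x)/x_i&\text{otherwise.}\end{cases}\tag{1}$$

It starts at the origin and passes from simplex to adjacent simplex. Inside an orthant these simplices are *$n$-complete*, that is, they carry the labels $1,\dots,n$. The rules for starting and for moving on the boundary of an orthant will not matter to us.

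Let $S(f,\varepsilon)$ be the least number of pivots, over all grid triangulations of size $\varepsilon$, in which the algorithm reaches a simplex that is interior to an orthant and carries all $n+1$ labels.

**Definition 1.** Let $g=(g_i)$ be a family of real functions. A set is *$g$-complete* if it contains a point $v$ with $g_i(v)\le0$ for all $i$ and, for each $i$, a point $v^i$ with $g_i(v^i)\ge0$.

Put

$$G_i(x)=x_if_n(x)-x_nf_i(x)\quad(i<n),\qquad g(z)=G(\varepsilon z)/\varepsilon .\tag{2}$$

In the open positive orthant, label $n$ implies $G\le0$, and label $i<n$ implies $G_i\ge0$. A cube there that contains an $n$-complete simplex is therefore $g$-complete.

The next lemma holds for arbitrary $g$. We call the coordinates $q$ in it *switches* and the coordinate $p$ a *signal*.

**Lemma 1.** Suppose that on a $g$-complete unit cube of $Z^n$

$$g_q(z)=h_q(z)-z_q\quad(q\in Q),\qquad g_p(z)=\mu\sum_{q\in Q}z_q+r(z)-z_p ,$$

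where $|h_q|<1$, $\mu\ge0$ and $r_-\le r\le r_+$. Call $q$ *on* if $h_q>0$ throughout the cube, and *off* if $h_q<0$ throughout the cube. If $N_1$ switches are on and $N_0$ are off, then

$$\mu N_1+r_--1\ \le\ a_p\ \le\ \mu(|Q|-N_0)+r_+ .$$

*Proof.* Since $v^q_q\le h_q(v^q)<1$, we have $v^q_q\le0$, and so $z_q\le1$ throughout the cube. If $q$ is off, then $v^q_q\le-1$, and $z_q\le0$ throughout the cube. Hence $a_p\le v^p_p\le\mu(|Q|-N_0)+r_+$.

Since $v_q\ge h_q(v)>-1$, we have $v_q\ge0$, with $v_q\ge1$ if $q$ is on. Hence $a_p+1\ge v_p\ge\mu N_1+r_-$. ∎

The examples of Sections 3 and 4 have a common form. Let $d>0$ with $d_n=1$, and let $C$ be a nilpotent matrix whose last row and column are zero. Put

$$\Pi x=x-x_nd,\qquad B=C\Pi,\qquad f^0(x)=x-Bx-d .\tag{3}$$

Then $Bd=0$, and $B^k=C^k\Pi$ for $k\ge1$. The homotopy of $f^0$ is $(I-tB)(x-td)$, and $I-tB$ is always invertible. Thus the homotopy path is the straight segment from $0$ to the zero $d$. Substitution in (2) gives, for $f^0$,

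$$G(x)=-(I-x_nC)\Pi x,\qquad g(z)=-u+sCu,\quad\text{where } u=\Pi z,\ s=\varepsilon z_n .\tag{4}$$

The last components here are zero and are ignored. We call $z_n$ the *clock*.

A *chain* is a sequence of $g$-complete cubes in which consecutive cubes meet. Each $a_i$ changes by at most one in a step. Hence a chain whose coordinate $a_i$ passes across an integer interval contains a subchain that goes from one end of the interval to the other without leaving it. For intervals with disjoint interiors, these subchains can be chosen without common steps. We use this repeatedly.

**Lemma 2.** Let $f^0$ be as in (3), and let $\beta>0$. If $f$ is near enough to $f^0$ and $\varepsilon$ is small enough, then a successful run of the scalar algorithm with $N$ pivots yields a chain of at most $N$ steps that lies in

$$U=\{x:\ |x_n-1|\le1/16,\ |\Pi x|\le\beta\}$$

and whose end cubes differ by at least $1/(17\varepsilon)$ in $a_n$.

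*Proof.* We may decrease $\beta$ so that $U$ is in the open positive orthant. By (1), each $f_i$ takes both weak signs on the terminal simplex. So $|f|=O(\varepsilon)$ there, and this simplex is as near to $d$ as we please.

Choose a cube containing each simplex of the run, and take the longest final part of the run whose cubes lie in $U$. These cubes form a chain. Each $G_i$ takes both weak signs on each of them, so $|G|=O(\varepsilon)$ on them. By (4) and the invertibility of $I-x_nC$, they satisfy $|\Pi x|\le\beta/2$ when $f$ is near $f^0$ and $\varepsilon$ is small. The preceding cube is not in $U$, and it must therefore violate $|x_n-1|\le1/16$. ∎

## 3. THE LENGTH OF THE SCALAR PATH

**Theorem 1.** Let $n\ge3$ and $M\ge2$ be integers, and put $m=\lfloor(n-1)/2\rfloor$. There are an affine map $f^0$, with condition number at most $5000M^2$ in the maximum norm, and a number $\gamma>0$, with the following property. For every $C^1$ map $f$ within $\gamma$ of $f^0$ and all sufficiently small $\varepsilon$,

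$$S(f,\varepsilon)\ge\frac{M^m}{20\,\varepsilon},\qquad V_T(f,\varepsilon)\le\frac{3n}{\varepsilon}\quad\text{for }T=\lceil1/(2\varepsilon)\rceil .$$

*Proof.* Put $q_j=2j-1$ and $p_j=2j$ for $1\le j\le m$, and $p_0=n$. In (3) take

$$(Cu)_{q_j}=\tfrac1{16}u_{p_{j-1}},\qquad (Cu)_{p_j}=2M(16u_{q_j}-u_{p_{j-1}}),$$

omitting the terms in $u_{p_0}$. Any other row is zero. Let $d_1=1/16$. Let $d_2,\dots,d_{n-1}$ be distinct and positive, with sum less than $1/16$, and small enough for Step 1.

The equation $(I-C)u=y$ gives $u_{p_j}=y_{p_j}+32My_{q_j}$. It follows that $\|(I-C)^{-1}-I\|_\infty\le32M$. Also $\|C\|_\infty\le34M$, $\|\Pi\|_\infty\le2$, and

$$(I-B)^{-1}=I+((I-C)^{-1}-I)\Pi .$$

So the condition number is at most $69M\cdot65M$.

*Step 1: the local form of $g$.* Take the chain of Lemma 2. Consider a subchain whose clock crosses an interval of length $20M$ and stays within it. Fix one of its vertices $\bar z$, and freeze $s=\varepsilon\bar z_n\in[15/16,17/16]$.

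Given $\omega>0$, formula (4) shows that $\|DG+(I-sC)\Pi\|\le\omega$ on the corresponding slab of $U$, once $\beta,\gamma,\varepsilon$ are small. Since $U$ is convex, every vertex $z$ of the subchain satisfies

$$|g(z)-g(\bar z)+(I-sC)\Pi(z-\bar z)|\le\omega|z-\bar z| .\tag{5}$$

Now $|g|$ on $g$-complete cubes, $|z_n-\bar z_n|$ and $\|(I-sC)^{-1}\|$ are bounded in terms of $n$ and $M$. For small $\omega$, therefore, (5) bounds $|z-\bar z|$ in terms of $n$ and $M$. Choose $\omega$ so that the right side of (5) is at most $1/200$.

The terms of $(I-sC)\Pi z$ that contain $d_2,\dots,d_{n-1}$ vary by at most $1/200$ on the subchain, if these numbers are small enough in terms of $n$ and $M$. Consequently, with errors of at most $1/100$,

$$g_{q_j}=c_j+\lambda_jz_{p_{j-1}}-z_{q_j},\qquad g_{p_j}=c_j'+2Ms(16z_{q_j}-z_{p_{j-1}})-z_{p_j}.\tag{6}$$

Here $c_j,c_j'$ are constant on the subchain, $\lambda_1=1/16$, and $\lambda_j=s/16$ for $j>1$.

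*Step 2: nested sweeps.* A *$j$-sweep* is a part of the subchain whose end cubes differ by at least $20M$ in $a_{p_j}$. The whole subchain is a $0$-sweep. We claim that each $(j-1)$-sweep contains $M$ $j$-sweeps without common steps.

The real solutions of $c_j+\lambda_jy\in Z$ are spaced between $15$ and $18$ apart. Round each to a nearest integer $y$. Since $20M-4\ge18M$, the given sweep crosses at least $M$ of the disjoint intervals $[y-2,y+1]$.

Fix such an interval, and let $k$ be the corresponding integer value of the affine function. Apply Lemma 1 to the single switch $z_{q_j}-k$, with $\mu=32Ms$. Since $\lambda_j/2>1/100$, the switch is off when $a_{p_{j-1}}=y-2$ and on when $a_{p_{j-1}}=y+1$. In both cases $|h|<1$, and $r$ is within $4Ms+1/100$ of the same constant $c_j'+32Msk-2Msy$. The two values of $a_{p_j}$ therefore differ by at least

$$32Ms-8Ms-1.02\ \ge\ 20M .$$

This proves the claim.

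The subchain thus contains $M^m$ $m$-sweeps, each of at least $20M$ steps. The whole chain contains at least $\lfloor1/(340M\varepsilon)\rfloor$ such subchains without common steps. This gives the bound on $S$.

*Step 3: the vector path.* On the segment $x=td$ the homotopy of $f^0$ has derivative $[\,I-tB,\ -d\,]$. If $\gamma$ and then $\varepsilon$ are small, all solutions of $\bar H=w$ lie near this segment. The derivative of $\bar H$ consists of coordinate difference quotients of $H$, so near the segment it is uniformly close to this matrix. Hence there is exactly one solution $x(t)$ for each $t$, and its velocity is as close as we please to $(I-tB)^{-1}d=d$.

In the coordinates $(x/\varepsilon,Tt)$, the velocity multiplied by $\varepsilon$ is then close to $(d_1,\dots,d_n,d_{n+1})$, where $d_{n+1}=1/2$. These numbers are positive and distinct. So each family of parallel hyperplanes of $K$ is crossed monotonically. Moreover,

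$$\sum_id_i+\sum_{i<j}|d_i-d_j|\le(n+1)\sum_id_i\le\tfrac{13}8(n+1)<3n .$$

The bound on $V_T$ follows. ∎

Note: The lower bound holds for every chain that advances the clock as in Lemma 2. It is therefore unaffected by any other method of choosing among the labels $i$ for which $G_i\ge0$.

## 4. THE ANALYSIS FOR MAPS NEAR THE IDENTITY

In [6] it is recommended that $f$ be multiplied by an inverse Jacobian. We now show that an approximate inverse does not remove the gap. The comparison in this section is with the sandwich method itself.

**Theorem 2.** Let $0<\delta\le1$ and $n\ge166/\delta^2$. There is an affine map $f$ with $\|Df-I\|\le\delta$ such that, for all sufficiently small $\varepsilon$,

$$S(f,\varepsilon)\ge\frac{c\,2^{\delta^2n/165}}{n^2\,\varepsilon},\qquad V_1(f,\varepsilon)\le\frac{2n^2}{\varepsilon},$$

where $c>0$ is an absolute constant.

*Proof.* Put

$$R=\lceil81/\delta^2\rceil,\qquad m=\Big\lfloor\frac{n-1}{2R+1}\Big\rfloor,\qquad\eta=\frac1{2000n},\qquad\rho=\frac\eta{20}.$$

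Then $m\ge1$ and $m\ge\delta^2n/165-2$. Among the first $n-1$ coordinates choose, without overlap, signals $p_1,\dots,p_m$ and sets $Q_1,\dots,Q_m$ of $2R$ switches each.

For $q\in Q_1$ put $\sigma_q=\theta_q=0$. For $j\ge2$, give half of $Q_j$ the values $(\sigma_q,\theta_q)=(-1,3/2)$ and the other half the values $(1,7/2)$. Let $f$ be the map (3) with

$$(Cu)_q=\eta\sigma_qu_{p_{j-1}},\qquad d_q=\rho(1-\eta\sigma_q\theta_q)\qquad(q\in Q_j),$$

$$(Cu)_{p_j}=\frac6R\sum_{q\in Q_j}u_q,\qquad d_{p_j}=100\rho .$$

Unused coordinates have zero rows and $d_i=\rho$.

The two blocks of $C$ occupy disjoint rows and disjoint columns, and have norms at most $6\sqrt{2/R}$ and $\eta\sqrt{2R}$. Also $\sum_{i<n}d_i\le1/400$, so $\|\Pi\|\le1.01$. Hence $\|B\|\le9/\sqrt R\le\delta$.

*Step 1: the scalar path.* Consider a clock value $k/\rho$, where $k\equiv1\pmod{2/\eta}$. At this value each signal coordinate of the point $(k/\rho)d$ is an integer, and each switch coordinate is an integer minus $\eta\sigma_q\theta_q$. Subtract these integers from the coordinates, and subtract $k/\rho$ from the clock.

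Consider the cubes of the chain of Lemma 2 with $-2\le a_n\le1$ in the new coordinates. By (4), $u$ is bounded on them independently of $\varepsilon$. We may therefore freeze $s=\varepsilon k/\rho\in[15/16,17/16]$ at a cost of $O(\varepsilon)$. Then $g$ has the form required by Lemma 1, with $\mu=6s/R$ and

$$h_q=\eta\sigma_q(sz_{p_{j-1}}-\theta_q)+(d_q-100s\eta\sigma_q\rho)z_n+O(\varepsilon),$$

$$r=100\rho z_n+\frac{6s}R\sum_{q\in Q_j}(\eta\sigma_q\theta_q-d_qz_n)+O(\varepsilon).$$

For small $\varepsilon$ we have $|r|<1/2$, and the last two terms of $h_q$ total less than $3\rho<\eta/4$ in absolute value. Induction on $j$ with Lemma 1 gives $|h_q|<1$ for $q\in Q_j$, and $-1\le a_{p_j}\le13$. It also gives $a_{p_j}\le0$ if all of $Q_j$ is off, and $a_{p_j}\ge4$ if at least half of $Q_j$ is on.

For $j=1$ the switches are off when $a_n=-2$ and on when $a_n=1$. For $j\ge2$, the formula for $h_q$ yields

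$$a_{p_{j-1}}\le0\ \Rightarrow\ a_{p_j}\ge4,\qquad a_{p_{j-1}}=2\ \Rightarrow\ a_{p_j}\le0,\qquad a_{p_{j-1}}\ge4\ \Rightarrow\ a_{p_j}\ge4 .$$

Thus one passage of the clock across $[-2,1]$ forces a passage of $a_{p_1}$ across $[0,4]$. Each passage of $a_{p_{j-1}}$ across $[0,4]$ forces two passages of $a_{p_j}$. The passage of the clock therefore takes at least $4\cdot2^{m-1}$ steps.

The chosen clock values recur with period $2/(\eta\rho)=O(n^2)$. Lemma 2 now gives the bound on $S$.

*Step 2: the vector path.* Use the norm $\|x\|_d=\max_i|x_i|/d_i$. The definitions give $\|C\|_d\le1/8$ and $\|\Pi\|_d\le2$, so $\|B\|_d\le1/4$. With one layer,

$$\bar H(x,t)=x-td-B\psi(x,t),\qquad\psi_j(x,t)=\varepsilon\big(t\lfloor x_j/\varepsilon\rfloor+\min(t,\{x_j/\varepsilon\})\big),$$

where braces denote the fractional part. Indeed, $\psi_j$ is affine on each simplex and equals $tx_j$ at the vertices. It vanishes at $x_j=0$, and has Lipschitz constants $1$ in $x_j$ and $|x_j|+\varepsilon$ in $t$.

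By the contraction principle, $\bar H=w$ has a unique solution $x(t)$, and $\|x(t)\|_d\le\frac43(1+\|w\|_d)$. For small $w$ and $\varepsilon$, increments with $\Delta t>0$ therefore satisfy

$$\|\Delta x-d\,\Delta t\|_d\le\tfrac14\big(\|\Delta x\|_d+\tfrac32\Delta t\big).$$

This gives first $\|\Delta x\|_d\le\frac{11}6\Delta t$ and then $\Delta x_j\ge d_j\Delta t/6$.

For small $\varepsilon$, both $x_j/\varepsilon$ and $x_j/\varepsilon-t$ are thus increasing. The times at which any of them is an integer divide the path into at most $3/\varepsilon$ pieces. On each piece $\psi$ is affine, so the piece is a straight segment lying over a single cube. It crosses at most $\binom n2$ further hyperplanes. Hence

$$V_1\le\frac3\varepsilon\Big(\binom n2+1\Big)\le\frac{2n^2}\varepsilon .\qquad∎$$

## 5. THE SEARCH FOR A COMPLETE SIMPLEX

We now turn from (1) to the classical labelings. In this section and the next, the triangulation is $K$ with $\varepsilon=1$. A *rule* is a map $L:R^n\to\{0,\dots,n\}$, and the vertex $z$ receives the label $L(f(z))$. A simplex is *complete* if it carries all $n+1$ labels.

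A rule is of *Sperner type* if $L(y)=0$ when $y\ge0$, and $L(y)$ is otherwise an index $i$ with $y_i<0$. The first negative coordinate and the most negative coordinate are the usual choices.

We use two known results.

(A) Suppose that the lattice points of a box are labeled so that, for $i\ge1$, the label $i$ is absent from the face where $z_i$ is greatest, and $0$ is absent from every face where a coordinate is least. By Sperner's lemma the box contains an odd number of complete simplices. For polynomial-time labels, finding one is in PPAD [17].

(B) An instance of PURE-CIRCUIT consists of nodes and gates, with each node the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ subject to two kinds of gate.

* A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

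This problem is PPAD-complete [4, Theorem 2.1].

**Theorem 3.** Fix a rational $\delta\in(0,1/2]$ and a polynomial-time rule of Sperner type. Given rational $A$ and $b$ with $\|A-I\|\le\delta$, the dimension being part of the input, it is PPAD-complete to find a complete simplex for $f(z)=Az-b$.

*Proof.* Write $B=I-A$ and $g(z)=-f(z)=Bz+b-z$.

*Membership.* Compute $z^*=A^{-1}b$. Take the box of half-width $4n+5$ about a lattice point nearest to $z^*$, and let $P$ be the projection onto the concentric box of half-width $4n+4$. Put $\tilde g(z)=P(Bz+b)-z$. The labels $L(-\tilde g)$ satisfy (A).

On a complete simplex each $\tilde g_i$ takes both weak signs. Since $\tilde g$ has Lipschitz constant at most $2$, we get $|\tilde g|\le2n$ there. The map $z\mapsto P(Bz+b)$ contracts by the factor $1/2$ and fixes $z^*$, so $|z-z^*|\le4n$. At such points the projection is inactive, and the simplex is complete for $f$.

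*Hardness.* Given an instance of (B), introduce for each node $p$ a signal $z_p$ and a set $Q_p$ of $R=\lceil36/\delta^2\rceil$ switches. Let $n$ be the total number of coordinates and put $\eta=\delta/(20n)$. Define

$$g_p(z)=\frac6R\sum_{q\in Q_p}z_q-z_p,\qquad g_q(z)=\eta\,\phi_p(z)-z_q\quad(q\in Q_p).$$

For the output $p$ of a NOR gate with inputs $u,v$, take $\phi_p=3-z_u-z_v$. For the outputs $p,p'$ of a PURIFY gate with input $u$, take $\phi_p=z_u-3/2$ and $\phi_{p'}=z_u-5/2$.

The two blocks of $B$ occupy disjoint rows and disjoint columns, and have norms at most $6/\sqrt R$ and $\eta\sqrt{2n}$. So $\|B\|\le\delta$. Also $|b|\le1$.

A cube containing a complete simplex is $g$-complete. On it $|g|\le2n$, so $|z|\le4n+2$ and $|\eta\phi_p|<1$. Lemma 1 therefore gives $-1\le a_p\le6$ for every node. It gives $a_p\ge5$ if $\phi_p>0$ on the cube, and $a_p\le0$ if $\phi_p<0$ on the cube. Assign to $p$ the value $1$ if $a_p\ge5$, the value $0$ if $a_p\le0$, and $\bot$ otherwise.

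At a NOR gate, two inputs equal to $0$ give $z_u+z_v\le2$ on the cube, and an input equal to $1$ gives $z_u+z_v\ge4$. So the gate is satisfied.

At a PURIFY gate, the input $0$ makes both functions negative and the input $1$ makes both positive. In every case $[a_u,a_u+1]$ contains at most one of $3/2$ and $5/2$, so at least one output is in $\{0,1\}$. The assignment thus solves the instance. ∎

Note: A completely labeled simplex for the vector labels is one containing $A^{-1}b$. It is found by solving the system and sorting the fractional parts of the solution.

## 6. THE NUMBER OF COMPLETE SIMPLICES FOR A GENERAL RULE

So far the labels have reported signs of coordinates. We now keep only two requirements: a complete simplex should certify a small function value, and it should exist for a topological reason.

**Definition 2.** Let $\alpha\ge1$. A Borel rule $L$ is *$\alpha$-admissible* if

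(i) whenever $y_0,\dots,y_n$ have distinct labels, $|y_j|\le\alpha\,\mathrm{diam}\{y_0,\dots,y_n\}$ for all $j$;

(ii) for $f(z)=z$, the complete simplices, counted with their orientation signs, have a nonzero total.

We call $\alpha$ the *accuracy* and the total in (ii) the *degree*. Every Borel rule of Sperner type is $\sqrt n$-admissible, by the signs of the coordinates and by (A).

Let $n\ge2$, let $L$ be $\alpha$-admissible, and put $\Lambda=\log(\alpha n)$. Constants in this section are absolute. Let $\xi,\xi_0,\dots,\xi_n$ be independent standard Gaussian vectors in $R^n$. For $\nu>0$ define

$$P_i(y)=\Pr\{L(y+\nu\xi)=i\}.$$

The letter $\pi$ ranges over the permutations of $\{0,\dots,n\}$.

We first express the degree by an integral in which the $n+1$ points may be displaced independently. The identity is in the spirit of the Čech–de Rham correspondence [1].

**Lemma 3.** For all $y_0,\dots,y_n\in R^n$, the number

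$$\sum_\pi\operatorname{sgn}\pi\int P_{\pi(0)}(y_0+z)\,\det\big[\nabla P_{\pi(j)}(y_j+z)\big]_{j=1}^n\,dz\tag{7}$$

is a nonzero integer.

*Proof.* Put $W(y_0,\dots,y_n)=\int\det[P_i(y_j+z)]_{i,j=0}^n\,dz$. Up to sign, the term of $W$ belonging to $\pi$ is a Gaussian convolution of the function

$$\mathrm{vol}\{z:\ L(y_j+z)=\pi(j)\text{ for all }j\}.$$

By (i) this function has polynomial growth. Thus $W$ is smooth. Differentiating the Gaussian densities and using Fubini's theorem, we may differentiate under the integral, and all the integrals converge absolutely.

Let $\Omega_j$ be the determinant of the $n$ gradient operators $\nabla_{y_l}$, $l\ne j$. Then (7) is $\Omega_0W$.

Since $\sum_iP_i=1$, the matrix with rows $(1,P_0,\dots,P_n)$ at any $n+2$ points is singular. Expansion along its first column gives

$$W(y_0,y_1,\dots,y_n)-W(y',y_1,\dots,y_n)=\sum_{j=1}^n\pm W(y',y_0,\dots,\widehat{y_j},\dots,y_n).$$

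The operator $\Omega_0$ annihilates each term on the right. So $\Omega_0W$ is independent of $y_0$. In the same way $\Omega_jW$ is independent of $y_j$. But $W$ is invariant under a common translation, so $\sum_j\nabla_{y_j}W=0$, and hence $\Omega_jW=\pm\Omega_0W$. It follows that (7) is constant.

Now take all $y_j=0$. Since $\sum_i\nabla P_i=0$, expression (7) becomes $n!\int\det DP$. Here $P=(P_1,\dots,P_n)$ maps $R^n$ into the standard simplex $\Delta$, of volume $1/n!$.

Let $\bar P:R^n\to\Delta$ be the simplicial map on $K$ defined by the labels $L(z)$. By (i), the ball about $y\neq0$ of radius $|y|/(4\alpha)$ omits some label $i$. For large $|y|$, the $i$th barycentric coordinate of $\bar P(y)$ is then zero, and that of $P(y)$ is uniformly small. The linear homotopy from $P$ to $\bar P$ is therefore proper over the interior of $\Delta$. So $n!\int\det DP$ is the degree of $\bar P$, which is the total in (ii). ∎

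**Lemma 4.** If $1/n\le\nu\le1$ and all $|y_j|\le3n^2$, then

$$\int\Pr\{\text{the points }y_j+z+\nu\xi_j\text{ have distinct labels}\}\,dz\ \ge\ \big(c_1\nu/\sqrt\Lambda\big)^n .$$

*Proof.* We use the Gaussian level-one inequality (see [16]),

$$|\nabla P_i|\le\nu^{-1}P_i\sqrt{2\log(1/P_i)} .\tag{8}$$

For completeness, $\nabla P_i=\nu^{-1}P_i\,E[\xi\mid\mathcal E]$, where $\mathcal E$ is the event defining $P_i$. Jensen's inequality gives $\exp(\theta\cdot E[\xi\mid\mathcal E])\le e^{|\theta|^2/2}/P_i$. Taking $\theta=E[\xi\mid\mathcal E]$ proves (8).

Put $w_\pi(z)=\prod_{j=0}^nP_{\pi(j)}(y_j+z)$ and $x_\pi=n^{-1}\log(1/w_\pi)$. The integral to be estimated is $J=\sum_\pi\int w_\pi$. Apply Hadamard's inequality to (7), then (8), and then the inequality of the means. This gives

$$\nu^n\le\sum_\pi\int w_\pi\,(2x_\pi)^{n/2}\,dz .$$

Split the integral according to whether $x_\pi\le X$, where $X>0$. Where $x_\pi>X$, the inequality $2x\le e^x$ bounds the integrand by $w_\pi^{1/2}\le e^{-nX/4}w_\pi^{1/4}$. Hence

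$$\nu^n\le(2X)^{n/2}J+e^{-nX/4}\sum_\pi\int w_\pi^{1/4}\,dz .\tag{9}$$

By (i), distinct labels require $|z|\le3\alpha(3n^2+\max_j|\xi_j|)$. Since $Ee^{|\xi|^2/4}=2^{n/2}$, Markov's inequality gives

$$w_\pi(z)\le e\,(n+1)\,2^{n/2}\exp\big(-|z|^2/(162\alpha^2n^4)\big).$$

The last sum in (9) is therefore at most $e^{O(n\Lambda)}$. If $X$ is a large constant multiple of $\Lambda$, the last term of (9) is at most $n^{-n}/2\le\nu^n/2$. The lemma follows. ∎

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $n\ge2$, let $L$ be $\alpha$-admissible, let $0<\delta\le1/2$, and suppose that

$$N=\Big(\frac{c\,\delta\sqrt n}{\log(\alpha n)}\Big)^n>1 .$$

Then there is a matrix $A$ with $\|A-I\|\le\delta$ such that the number of complete simplices for $f(z)=A(z-z^*)$, averaged over $z^*\in[0,1]^n$, is at least $N$.

*Proof.* Let $F(A)$ be the sum, over the $n!$ simplices $\sigma$ of $K$ in the unit cube, of

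$$\mathrm{vol}\{z:\ \text{the vertices of }A\sigma+z\text{ have distinct labels}\}.$$

Every simplex of $K$ is an integer translate of exactly one such $\sigma$. So for invertible $A$ the required average is $F(A)/|\det A|$.

Take $A=I+\tau\Gamma$, where $\Gamma$ has independent standard Gaussian entries, $\tau=\delta/(c_2\sqrt{n\Lambda})$, and $c_2$ is a large constant. Put $\nu=\tau/2$. If $c$ is small in terms of $c_2$, the hypothesis $N>1$ ensures that $\nu\ge1/n$.

Fix $\sigma$, with vertices $v_0=0,v_1,\dots,v_n$ in increasing order. The differences $v_j-v_{j-1}$ are distinct unit vectors, so the vectors $\Gamma(v_j-v_{j-1})$ are independent standard Gaussians. In each coordinate, the differences $\xi_j-\xi_{j-1}$ have a tridiagonal covariance matrix whose eigenvalues are at most $4$. We may therefore write, jointly in distribution,

$$\tau\Gamma(v_j-v_{j-1})=\nu(\xi_j-\xi_{j-1})+\zeta_j .$$

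Here $(\zeta_j)$ is a centered Gaussian family, independent of the $\xi_j$, with covariance at most $\tau^2I$. Thus

$$Av_j=y_j+\nu\xi_j-\nu\xi_0,\qquad y_j=v_j+\zeta_1+\dots+\zeta_j .$$

By Markov's inequality, all $|y_j|\le3n^2$ with probability at least $1/2$. The common translation $-\nu\xi_0$ does not change the volume. Lemma 4, applied conditionally on $(\zeta_j)$, gives

$$EF(A)\ge\tfrac12\,n!\,\big(c_1\nu/\sqrt\Lambda\big)^n\ge4^nN$$

when $c$ is small enough.

It remains to discard matrices far from $I$. By (i), $F(A)\le n!\,(2\alpha\sqrt n\,\|A\|)^n$, and so $EF(A)^2\le e^{O(n\Lambda)}$, uniformly for $\tau\le1$. We also have the standard bound $\Pr\{\|\Gamma\|>2\sqrt n+r\}\le e^{-r^2/2}$ for $r\ge0$ [3]. For large $c_2$, the Cauchy–Schwarz inequality shows that the event $\|\Gamma\|>c_2\sqrt{n\Lambda}$ contributes at most $1$ to $EF(A)$.

Hence some $A$ with $\|A-I\|\le\delta$ has $F(A)\ge4^nN-1\ge2^nN$. Since $|\det A|\le2^n$, the theorem follows. ∎

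For fixed $\delta$ and polynomially bounded $\alpha$, the bound is $n^{n/2-o(n)}$. The vector labeling of the same map has exactly one complete simplex for almost every $z^*$.

## 7. A GEOMETRIC ILLUSTRATION

The cause of the gap can be seen for $n=3$. With $s=1$ and no constant terms, (6) reads

$$g_1=z_3/16-z_1,\qquad g_2=2M(16z_1-z_3)-z_2 .$$

The zero set is the line $z_1=z_3/16$, $z_2=0$. Linear interpolation preserves the cancellation in $16z_1-z_3$. Scalar labels instead force $z_1$ to be rounded up, and so their path stays near the sawtooth

$$z_2=2M\big(16\lceil z_3/16\rceil-z_3\big).$$

The teeth have height about $32M\varepsilon$ in the original units. The scalar path therefore tends to the line, in agreement with [6], but its length does not tend to the length of the line. Each further pair of coordinates places a new sawtooth on every tooth of the preceding one.

These are worst-case results. The size of the neighborhood in Theorem 1 depends on $n$ and $M$, and we make no claim about random problems. It also remains open whether the abundance of complete simplices in Theorem 4 forces long paths for every admissible rule.
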